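# Shorter Proofs for Single-Slot Revenue Maximization in Inter-Datacenter Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zheng, Srikant and Chen studied how a provider should price bandwidth when it learns the users' demands only by quoting prices. We give shorter, self-contained proofs of their two main guarantees in this setting. Both concern one time slot, $N$ users with non-increasing demands, and user prices in a bounded range. For a tree in which all routes start at the root, we obtain the ratio $1+\epsilon$ by rounding once and adding up one inequality per link, with no induction over subtrees. For any network in which the demands are within a factor $\rho$ of one another at every allowed price, we analyze uniform pricing by bounding each user's share of the revenue. This improves the ratio from $(1+\epsilon)\rho$ to $(1+\epsilon)N\rho/(N+\rho-1)$. The factor $N\rho/(N+\rho-1)$ is best possible for uniform pricing when the price range may be arbitrarily wide.**

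## I. Introduction

A provider that sells bandwidth between datacenters must trade the price per unit against the rate that users buy. Its revenue need not be concave in the prices, users are coupled through shared links, and their demand curves are private. Zheng, Srikant and Chen [1] showed that a small number of price quotes per user can still give good revenue.

They single out two results. The one they call their main theorem for the tollbooth case [1, Theorem 2] gives a $(1+\epsilon)$-approximation on trees with a common source. The one their introduction calls the main result [1, Theorems 5 and 6] bounds the loss of uniform pricing when demands are similar. In this paper we prove both at full strength, without using any lemma of [1] or any other cited result.

As in those theorems, there is one time slot, demands are non-increasing, and user prices lie in $[1,\bar p]$. Let $K=\lfloor\log\bar p/\log(1+\epsilon)\rfloor$. Our contributions are the following.

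- For a tree with node set $V$ and a common source, we prove the ratio $1+\epsilon$ with $O(NK)$ quotes by one telescoping sum (Theorem 1). The sum replaces the continuous Bellman equation and the inductive lemma of [1], and it also verifies the dynamic program. The time bound drops from $O(|V|K^2N)$ to $O((N+|V|)K)$.
- For any network with demands within a factor $\rho$ of one another, we prove the ratio $(1+\epsilon)N\rho/(N+\rho-1)$ for uniform pricing with $O(NK)$ quotes (Theorem 2). This implies [1, Theorem 6], and the proof needs no auxiliary optimal price. An example with a wide price range shows that $N\rho/(N+\rho-1)$ cannot be lowered (Theorem 4).

One variant is not simplified. If a representative demand function is known in advance, the proof in [1, Theorem 5] already consists of three inequalities, one for each hypothesis. We include that argument as Theorem 3 for completeness.

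## II. Related Work

The model and the pricing schemes analyzed here are those of [1]. The dynamic program for rooted tollbooth pricing goes back to Guruswami *et al.* [2], whose buyers have budgets rather than demand curves. Turko and Byrka [3, Section 4.1] extend it to cactus graphs. Their recursion for a single edge has the same form as our (3), and their Lemma 15 also moves all distances from the root into a finite set before the recursion is analyzed. Geometric price grids are standard; see, for example, Hartline and Koltun [4]. Verifying a tree recursion by letting its entries cancel is the reparameterization idea from message passing [5], [6]. We claim none of these devices. Our contribution to the tollbooth theorem is to combine them so that one sum proves both the optimality of the recursion and the approximation ratio.

Uniform pricing has also been compared with price discrimination in economics. Malueg and Snyder [7] bound the profit ratio by the number $N$ of markets, for continuous demand and superadditive cost. Bergemann, Castro and Weintraub [8] obtain the ratio $2$ for concave profit functions with a common bounded support. Their proof works one segment at a time, and their tight example uses profit curves with separated peaks. We do the same under a different hypothesis. Our factor is at most both the $N$ of [7] and the $\rho$ of [1], and we have not seen it stated elsewhere.

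## III. Preliminaries

### A. System Model

**Network and users:** The network is a graph $G=(V,E)$, operated for one time slot and without capacity constraints. Each user $i\in\{1,\dots,N\}$ has a fixed route $r_i$ containing at least one link.

**Demand:** At unit price $p\in[1,\bar p]$, user $i$ buys the rate $D_i(p)\ge 0$ and pays
$$R_i(p)=p\,D_i(p).$$
We assume only that $D_i$ is non-increasing. This covers the demands in [1], which come from increasing, strictly concave, differentiable utilities. One *quote* reveals one value $D_i(p)$.

**Charge:** The provider sets link prices $p_e\ge0$. Under *item pricing*, user $i$ faces the unit price $p_i=\sum_{e\in r_i}p_e$. Under *relaxed pricing* [1, Assumption 2], the provider may choose any $p_i$ with
$$\max_{e\in r_i}p_e\le p_i\le\sum_{e\in r_i}p_e .$$
These constraints, together with giving every user her demand, are how [1] expresses envy-freeness and arbitrage-freeness.

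### B. Problem Formulation

Prices are *feasible* if they obey the charging rule and $1\le p_i\le\bar p$ for all $i$. The goal is to maximize the revenue $\sum_iR_i(p_i)$. We write $ALG$ for the revenue of the scheme under discussion.

**Definition 1.** *A scheme has approximation ratio $\alpha$ if its prices are feasible and no feasible prices earn more than $\alpha\cdot ALG$.*

Information complexity counts quotes. Time complexity counts arithmetic operations and comparisons. In $O(\cdot)$ bounds, $K$ is read as $\max\{K,1\}$.

## IV. Pricing Schemes for One Time Slot

### A. Single Link Case

Fix $\epsilon>0$ and consider the grid
$$Q=\{1,\,1+\epsilon,\,\dots,\,(1+\epsilon)^K\}\subseteq[1,\bar p]. \tag{1}$$
For any $z\ge0$, let $\hat z$ be the largest element of $Q$ that does not exceed $\max\{z,1\}$. The map $z\mapsto\hat z$ is non-decreasing, and $\hat 0=1$.

If $p\in[1,\bar p]$, then $\hat p\le p\le(1+\epsilon)\hat p$. Since lowering the price cannot lower the demand,
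$$R_i(p)\le(1+\epsilon)\,R_i(\hat p). \tag{2}$$
Summing over the users shows that the best grid price has ratio $1+\epsilon$ on a single link. This is the argument of [1, Theorem 1], and (2) is the only estimate about rounding that we need.

### B. Tollbooth Case

Let $G$ be a tree with root $s$, and let every route start at $s$. Write $C(v)$ for the set of children of a node $v$. For $v\ne s$, let $v^-$ be its parent, and let $S_v(p)$ be the sum of $R_i(p)$ over the users whose destination is $v$. Empty sums are zero. The scheme has three steps.

- Step 1: Quote every price in $Q$ to every user.
- Step 2: From the leaves upward, for each $v\ne s$ and $q\in Q$, compute
$$H_v(q)=\max_{x\in Q,\;x\ge q}\Big[S_v(x)+\sum_{c\in C(v)}H_c(x)\Big] \tag{3}$$
and store a maximizer.
- Step 3: Put $y_s=1$. From the root downward, let $y_v$ be the maximizer stored for $H_v(y_{v^-})$. Price the link $(v^-,v)$ at $y_v$ if $v^-=s$, and at $y_v-y_{v^-}$ otherwise.

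**Theorem 1.** *For item pricing on a tree with a common source, with one time slot and non-increasing demands, this scheme has approximation ratio $1+\epsilon$. Its information complexity is $O(NK)$ and its time complexity is $O((N+|V|)K)$.*

*Proof.* The link prices are non-negative, and the route to each $v\neq s$ costs $y_v\in[1,\bar p]$. So the output is feasible, and $ALG=\sum_{v\ne s}S_v(y_v)$.

Take any feasible link prices. Let $z_v$ be the resulting cost of the route from $s$ to $v$, and put $x_v=\hat z_v$. Then $x_s=1$, and $x_v\ge x_{v^-}$ because $z_v\ge z_{v^-}$. Hence $x_v$ is a candidate in the maximum defining $H_v(x_{v^-})$, which gives
$$S_v(x_v)\le H_v(x_{v^-})-\sum_{c\in C(v)}H_c(x_v). \tag{4}$$
Add (4) over all $v\ne s$. Each term $H_c(x_{c^-})$ is added once, at $c$, and is subtracted once, at its parent, unless that parent is $s$. Therefore
$$\sum_{v\ne s}S_v(x_v)\le\sum_{c\in C(s)}H_c(1). \tag{5}$$
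With $y$ in place of $x$, Step 3 makes every instance of (4) an equality, so the right side of (5) equals $ALG$. Applying (2) to each user, we get
$$\sum_iR_i(p_i)\le(1+\epsilon)\sum_{v\ne s}S_v(x_v)\le(1+\epsilon)\,ALG .$$

Step 1 uses $N(K+1)$ quotes. Each user and each non-root node contributes to the bracket in (3) at no more than one node, so all the brackets are evaluated in $O((N+|V|)K)$ time. At each node, a running maximum from the top of the grid downward then gives $H_v$ and its maximizers in $O(K)$ time. Step 3 takes $O(|V|)$ time. ∎

Since $(N+|V|)K=O(|V|K^2N)$, Theorem 1 contains [1, Theorem 2]. A node without users may have $z_v$ outside $[1,\bar p]$. This does no harm, because rounding preserves order on all of $[0,\infty)$ and (2) is applied only to user prices.

### C. General Network Case

We now allow any network and any routes, under relaxed pricing. A *uniform price* $q\in[1,\bar p]$ sets $p_i=q$ for all users. It is feasible, as we see by taking $p_e=q$ on every link, and it earns
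$$L(q)=\sum_iR_i(q).$$
The similarity hypothesis is that of [1, Assumption 3].

**Assumption 1.** *There are a function $D$ and constants $0<\underline\beta\le\bar\beta$ with $\underline\beta D(p)\le D_i(p)\le\bar\beta D(p)$ for all $i$ and all $p\in[1,\bar p]$.*

Put
$$\rho=\frac{\bar\beta}{\underline\beta},\qquad \gamma=\frac{N\rho}{N+\rho-1}.$$
Since $N+\rho-1\ge\max\{N,\rho\}$, we have $\gamma\le\min\{N,\rho\}$.

The scheme quotes every grid price to every user and posts the $q\in Q$ with the largest $L(q)$. It does not need to know $D$, $\underline\beta$ or $\bar\beta$.

**Theorem 2.** *For relaxed pricing on any network, with one time slot and non-increasing demands satisfying Assumption 1, this scheme has approximation ratio $(1+\epsilon)\gamma\le(1+\epsilon)\bar\beta/\underline\beta$. Its time and information complexity are $O(NK)$.*

*Proof.* Fix a user $i$. At any price $q\in Q$, each other user $j$ has $D_j(q)\ge\underline\beta D(q)\ge D_i(q)/\rho$. Thus
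$$ALG\ge L(q)\ge\Big(1+\frac{N-1}{\rho}\Big)R_i(q)=\frac N\gamma\,R_i(q).$$
By (2), user $i$ therefore pays at most $(1+\epsilon)\gamma\,ALG/N$ at every price in $[1,\bar p]$. Adding over the $N$ users gives the ratio. Evaluating $L$ on $Q$ takes $N(K+1)$ quotes and $O(NK)$ time. ∎

Theorem 2 contains [1, Theorem 6]. If $D$ is known, no quotes are needed. The next statement and its proof are from [1, Theorem 5].

**Theorem 3.** *In the setting of Theorem 2, let $p_0$ maximize $pD(p)$ over $[1,\bar p]$. The uniform price $p_0$ has approximation ratio $\bar\beta/\underline\beta$, and finding it requires only this maximization.*

*Proof.* For every user $i$ and every $p\in[1,\bar p]$,
$$R_i(p)\le\bar\beta\,pD(p)\le\bar\beta\,p_0D(p_0)\le\rho\,R_i(p_0).$$
Take $p=p_i$ and add over the users. ∎

The last theorem is not needed for the results above. It shows that the short argument for Theorem 2 gives the right dependence on $N$ and $\rho$.

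**Theorem 4.** *For every $N\ge1$ and $\rho\ge1$, there is an instance of the setting of Theorem 2, with $\bar\beta/\underline\beta=\rho$ and $\bar p=e^{\rho N}$, in which some feasible prices earn at least $\gamma$ times the revenue of every uniform price.*

*Proof.* Take a star with $N$ links, and let user $i$ use link $i$ alone. With $h(t)=\max\{0,1-|t|\}$, define
$$R_i(p)=1+(\rho-1)\,h\Big(\frac{\ln p}{\rho}-i\Big),\qquad D_i(p)=\frac{R_i(p)}{p}.$$
Assumption 1 holds with $D(p)=1/p$, $\underline\beta=1$ and $\bar\beta=\rho$. As a function of $\ln p$, the payment $R_i$ has Lipschitz constant $(\rho-1)/\rho<1$, and so does $\ln R_i$ because $R_i\ge1$. Hence $\ln D_i=\ln R_i-\ln p$ is continuous and strictly decreasing.

Pricing link $i$ at $e^{\rho i}$ earns $N\rho$. Since $\sum_ih(t-i)\le1$ for every $t$, any uniform price earns at most $N+\rho-1$. ∎

These demands also fit the utility model of [1]. Extend $D_i$ by $1/p$ on $(0,1)$, and linearly down to zero on $[\bar p,2\bar p]$. Then $u_i(x)=\int_0^xD_i^{-1}(t)\,dt$ is increasing, strictly concave and differentiable, and it induces the demand $D_i$.

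## V. Comparison of the Proofs

Table I lists what each argument requires.

**TABLE I. The proofs in [1] and in this paper**

| | In [1] | Here |
|---|---|---|
| Tollbooth: value tables | Two, for continuous and grid prices | One, for grid prices |
| Tollbooth: rounding loss | Induction with leaf and internal cases | Inequality (2), once per user |
| Tollbooth: optimality of the recursion | Taken as standard | Proved by the sum (5) |
| Uniform pricing by quotes: auxiliary optima | Maximizers of $pD(p)$ and of $L$ on $[1,\bar p]$ | None |
| Uniform pricing by quotes: ratio | $(1+\epsilon)\rho$ | $(1+\epsilon)\gamma$ |

The main saving in the tollbooth case is that the proof never interprets $H_v$ as the optimum of a subproblem. It uses only the defining formula (3), so there are no subproblems whose continuous and discrete optima must be compared. The better time bound comes from the running maximum and a closer count, and it applies equally to the recursion in [1].

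## VI. Conclusion and Future Work

For one time slot and non-increasing demands, the common-source tollbooth theorem of [1] follows from one rounding inequality and one telescoping sum. Under similar demands, the guarantee for uniform pricing by quotes follows, with a better ratio, from the same inequality and a bound on each user's share of the revenue.

We have not treated item pricing on general networks or the extension to several time slots [1, Theorems 3, 4 and 7]. We also leave open the exact worst-case ratio of uniform pricing when $\bar p$ is fixed along with $N$ and $\rho$.
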